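# Lazy Defenders Are Hard to Beat in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

In a zero-sum security game, a *lazy* defender plays a minimax strategy even though the attacker best responds to only $k$ observations. Blum, Haghtalab and Procaccia showed that this costs little. We ask whether a more industrious defender could have a better worst-case guarantee. With $m$ resources that each cover at most $d$ targets, laziness costs at most $\sqrt{2\ln(10md)/k}$. Assuming the Exponential Time Hypothesis, we prove that no polynomial-time algorithm improves this bound by any constant factor. This holds with a single resource and explicitly listed schedules, where the lazy strategy is found by linear programming, once $k$ exceeds a large constant times $\ln d$. When $k\ge d^{\Omega(1)}$, assuming P $\ne$ NP suffices. We also prove an unconditional bound. For large $md$ and $K\gg\ln(md)$, there is a game in which a defender who knows only that $K\le k\le RK$ cannot save asymptotically more than a $1/(1+\frac12\ln R)$ fraction of the lazy bound.

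## Introduction

Algorithms for Stackelberg security games usually assume that the attacker knows the defender's mixed strategy. A real attacker sees finitely many patrols, and sampling error sometimes leads him to the wrong target. The defender can try to provoke such mistakes, and An et al. (2012; 2013) designed algorithms that optimize against an attacker of this kind.

Blum, Haghtalab, and Procaccia (2014) showed that in zero-sum games there is little to gain. Against an attacker with $k$ observations, the lazy defender, who plays a minimax strategy, is within $O(\sqrt{\ln(mdk)/k})$ of optimal. They also gave two informal reasons for staying lazy: doing better takes computational effort, and it takes an estimate of $k$.

Their lower bounds, however, concern only the lazy strategy. They leave open whether some cheap adjustment always recovers most of the loss. We show that each of their two reasons is, on its own, an obstacle to any constant-factor improvement of the guarantee.

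### Results and Implications

The *loss* of a strategy is its shortfall relative to the best strategy against $k$ observations. For utilities in $[-1,1]$, a routine sharpening of the original analysis (Lemma 1) bounds the lazy defender's loss by
$$L_k=\sqrt{\frac{2\ln(10md)}{k}}.$$
Our main result is that efficient algorithms cannot improve even the leading constant.

**Theorem 1 (informal).** *Assume the Exponential Time Hypothesis (ETH) and fix $\epsilon>0$. No polynomial-time algorithm has loss at most $(1-\epsilon)L_k$ in all zero-sum security games with one resource and explicitly listed schedules. This holds for every efficiently computable choice of $k\ge C_\epsilon\ln(10d)$ as a function of $d$.*

In these games the lazy strategy is easy to compute. It is nevertheless hard to gain $\epsilon L_k$ over the minimax value, even when a gain of $(1-\epsilon)L_k$ is available. Laziness thus plays the role that a random assignment plays for approximation-resistant constraint satisfaction problems (Håstad 2001).

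Theorem 2 reaches the same conclusion from P $\neq$ NP when $k\ge d^{\Omega(1)}$. For polylogarithmic $k$ we give a quasi-polynomial algorithm (Theorem 4), so NP-hardness is unlikely in that range.

Theorem 3 concerns a defender who has unlimited computing power but knows $k$ only up to a factor $R$. For large $md$ and $k\gg\ln(md)$, we exhibit a game in which the fraction of $L_k$ that she can save is asymptotically $1/(1+\frac12\ln R)$. This tends to zero as $R$ grows.

### Related Work

The closest work is that of Blum, Haghtalab, and Procaccia (2014), whose model we use. They show that laziness can cost $\Omega(1/\sqrt k)$, and almost $1/2$ when $2md\ge\binom{2k}{k}$. Their examples lure the attacker to targets that are better defended than they look. Our *baits* use the same idea. The main new ingredient is a family of *spoilers*: targets whose sampling errors draw the attacker away from the baits, unless the defender's strategy encodes a solution to a hard problem.

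Muthukumar and Sahai (2019) study finitely observed commitments in general-sum games and obtain game-dependent guarantees that improve with $k$. They describe the exact problem as intractable and remark that the existence of a polynomial-time approximation scheme was unclear. Theorem 1 rules out an additive scheme under ETH, already for zero-sum games. With many resources, even the lazy strategy can be NP-hard to compute (Korzhyk, Conitzer, and Parr 2010). Our single-resource games exclude that source of difficulty.

Hardness is also known for exploiting quantal opponents in extensive-form games (Milec et al. 2021), for playing against no-regret learners (Assos, Dagan, and Rajaraman 2025; Su and Vlatakis-Gkaragkounis 2026), and for signaling in zero-sum games (Rubinstein 2017). These results concern different objectives. The fraction in Theorem 3 is the competitive ratio for selling to a buyer whose value is known up to a factor $\sqrt R$ (Eren and Maglaras 2010; Hartline 2026), and our proof adapts the incentive argument of Myerson (1981).

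## Preliminaries

A game has $n$ targets and $m$ resources. A *schedule* is a set of targets, and a pure strategy gives each resource one of the schedules available to it. The *max-coverage* $d$ is the largest size of a schedule. An attack on $t$ pays the defender $u^c(t)$ if $t$ is covered and $u^u(t)$ otherwise, where $-1\le u^u(t)\le u^c(t)\le 1$. We call $u^c(t)-u^u(t)$ the *stake* of $t$. All games are zero-sum.

A *strategy* $S$ is a distribution over pure strategies. Let $X_t$ be the payoff at $t$ under one draw from $S$, and let $U(S,t)=\mathbb E X_t$. The attacker sees the empirical distribution $\hat S$ of $k$ independent draws. He attacks a target $\hat t$ that minimizes $U(\hat S,t)$, breaking ties by lowest index. Our lower bounds do not depend on this tie-breaking rule. Define
$$U_k(S)=\mathbb E\,U(S,\hat t),\qquad V_k=\max_S U_k(S),\qquad v=\max_S\min_t U(S,t).$$
The *loss* of $S$ is $V_k-U_k(S)$. A *lazy* strategy is one that attains the maximum defining $v$. We also write
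$$\mathrm{err}_t=U(S,t)-U(\hat S,t),\qquad W_k(S)=\mathbb E\min_t U(\hat S,t).$$

A game is *explicit* if it has one resource and is given by a list of its schedules and rational payoffs. Algorithms are deterministic and output a list of schedules with rational probabilities. A function $\kappa:\mathbb N\to\mathbb N$ is *efficient* if $\kappa(d)$ is computable in time polynomial in $d$. ETH states that 3SAT cannot be solved in time subexponential in the number of variables.

We write $x^+=\max\{x,0\}$, and $\chi_y(a)=(-1)^{\langle y,a\rangle}$ for binary vectors $y,a$. For the standard concentration inequalities used below, see Boucheron, Lugosi, and Massart (2013).

## Main Results

We first establish the benchmark $L_k$ and a way to gain nearly that much. We then prove the three lower bounds.

### The Benchmark

**Lemma 1.** *Fix a strategy $S$ and a set $Q$ of targets.*

*(a) If all stakes in $Q$ are at most $2a$, then $\mathbb E\max_{t\in Q}\mathrm{err}_t^+\le aL_k$.*

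*(b) If there are at most $M$ distinct random variables among $(X_t)_{t\in Q}$, then $\mathbb E\max_{t\in Q}\mathrm{err}_t^+\le\sqrt{2\ln(M+1)/k}$.*

*Proof.* Part (b) is the usual sub-Gaussian maximal inequality, with the zero variable included.

For (a), let $p_t$ and $q_t$ be the coverage probabilities of $t$ under $S$ and $\hat S$. Put $Y_t=2\sqrt k(p_t-q_t)$ and $\mu=\mathbb E\max_tY_t^+$. It suffices to show that $\mu^2\le2\ln(10md)$.

A Bernoulli variable $I$ with mean $p$ satisfies $\ln\mathbb Ee^{\tau(p-I)}\le\min\{\tau^2/8,\,p\tau^2/2\}$ for $\tau\ge0$. Hence, for $\lambda\ge0$,
$$\mathbb Ee^{\lambda Y_t}\le e^{\min\{1,4p_t\}\lambda^2/2}\le1+4p_te^{\lambda^2/2}.$$
The function $\psi(x)=e^x-1-x$ is convex and nonnegative. Since $\mathbb EY_t=0$ and $\sum_tp_t\le md$,
$$\psi(\lambda\mu)\le\sum_t\mathbb E\psi(\lambda Y_t)\le4md\,e^{\lambda^2/2}.$$
Using $e^x\le2\psi(x)+2$, we get $e^{\lambda\mu}\le10md\,e^{\lambda^2/2}$. Take $\lambda=\mu$. □

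Since $U(S,\hat t)=\min_tU(\hat S,t)+\mathrm{err}_{\hat t}$, part (a) gives
$$U_k(S)\le W_k(S)+L_k\le\min_tU(S,t)+L_k.\tag{1}$$
Thus $V_k\le v+L_k$. A lazy strategy earns at least $v$, so its loss is at most $L_k$.

The next lemma is a standard Gaussian comparison through a smoothed maximum (Chatterjee 2005; Chernozhukov, Chetverikov, and Kato 2013). We prove the form that we need.

**Lemma 2.** *Fix a strategy and a set $B$ of $M\ge2$ targets, and let $k\ge\ln M$. Let $Z$ be a centered Gaussian vector with the covariance of $(X_t)_{t\in B}$. For an absolute constant $C_0$ and all $c\in\mathbb R^B$,*
$$\Big|\mathbb E\max_{t\in B}(\sqrt k\,\mathrm{err}_t+c_t)-\mathbb E\max_{t\in B}(Z_t+c_t)\Big|\le C_0\sqrt{\ln M}\Big(\frac{\ln M}{k}\Big)^{1/6}.$$

*Proof.* Let $\beta=(\ln M)^{1/3}k^{1/6}\le\sqrt k$. The function $F(x)=\beta^{-1}\ln\sum_te^{\beta(x_t+c_t)}$ is within $\beta^{-1}\ln M$ of $\max_t(x_t+c_t)$. Its gradient $\pi(x)$ is a probability vector.

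Write $\sqrt k\,\mathrm{err}$ and $Z$ as sums of $k$ independent centered vectors with matching covariances, and exchange the summands one at a time. Let $y$ be either version of the summand being exchanged, and condition on the sum $x$ of the others. The Taylor terms of $F(x+y)$ up to second order have the same expectation for both versions.

The third derivative of $\tau\mapsto F(x+\tau y)$ is $\beta^2$ times the third central moment of $y_t$ when $t\sim\pi(x+\tau y)$. Let $\bar y=\sum_t\pi_t(x)y_t$. For $\tau\in[0,1]$, Jensen's inequality gives $\pi_t(x+\tau y)\le\pi_t(x)e^{\beta|y_t-\bar y|}$. So the third derivative is bounded in absolute value by
$$8\beta^2\sum_t\pi_t(x)\,|y_t|^3e^{\beta|y_t-\bar y|}.$$
The variables $\sqrt k\,y_t$ and $\sqrt k\,\bar y$ are either bounded by 2 or centered Gaussian with variance at most 1. By Cauchy–Schwarz, the expectation of this bound is $O(\beta^2k^{-3/2})$. The total error is $O(\beta^{-1}\ln M+\beta^2k^{-1/2})$, as claimed. □

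**Lemma 3.** *For each $\zeta\in(0,1)$ there is a constant $C$ with the following property. Let $|B|=M\ge C$ and $k\ge C\ln M$. If $\mathrm{Var}(X_t-X_{t'})\ge2(1-\zeta)$ for all distinct $t,t'\in B$, then*
$$\mathbb E\max_{t\in B}\mathrm{err}_t\ge(1-\zeta)\sqrt{2\ln M/k}.$$

*Proof.* By the Sudakov–Fernique inequality, the expected maximum of a centered Gaussian vector is monotone in the variances of its pairwise differences. Comparing $Z$ with independent Gaussians of variance $1-\zeta$ gives $\mathbb E\max_tZ_t\ge(\sqrt{1-\zeta}-o(1))\sqrt{2\ln M}$ as $M\to\infty$. Since $\sqrt{1-\zeta}>1-\zeta$, Lemma 2 completes the proof. □

From now on, fix $\epsilon\in(0,1/2)$, which we may take to be rational. Let $\gamma=\epsilon/12$, and fix $\eta\le\gamma^2/2$ such that $1/\eta$ is a positive integer. We write $L$ for $L_k$ when $k$ is clear.

**Lemma 4.** *Let $\ln(10md)\ge\gamma^{-3}$ and $0<P\le(1-3\gamma)L$. Suppose that:*

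1. *$U(S,t)\ge0$ for all $t$;*
2. *$U(S,t)=P$ for all $t$ in a set $B$, and $\mathbb E\max_{t\in B}\mathrm{err}_t\ge(1-\gamma)L$;*
3. *the set $Q=\{t:U(S,t)<P\}$ satisfies $\mathbb E\max_{t\in Q}\mathrm{err}_t^+\le\gamma^2L$.*

*Then $U_k(S)\ge(1-2\gamma)P$.*

*Proof.* If $\hat t\in Q$, then $\max_B\mathrm{err}_t\le P+\max_Q\mathrm{err}_t^+$. So either $\max_Q\mathrm{err}^+_t\ge\gamma L$ or $\max_B\mathrm{err}_t\le(1-2\gamma)L$.

The first event has probability at most $\gamma$ by Markov's inequality. One observation changes $\max_B\mathrm{err}_t$ by at most $2/k$, so its variance is at most $2/k$ by the Efron–Stein inequality. By Chebyshev's inequality, the second event has probability at most $2/(k\gamma^2L^2)\le\gamma$. The defender's utility is at least $P$ outside $Q$ and at least 0 on $Q$. □

Call $P$ a *bait value* if it is a rational number in $[(1-4\gamma)L,(1-3\gamma)L]$. Such a value is easy to compute, and for it Lemma 4 yields $U_k(S)\ge(1-\epsilon/2)L$.

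### Lower Bounds for Efficient Defenders

**Theorem 1.** *Assume ETH. For every $\epsilon\in(0,1/2)$ there is a constant $C$ such that the following holds for every efficient $\kappa$ with $\kappa(d)\ge C\ln(10d)$. On explicit zero-sum games with $k=\kappa(d)$, no polynomial-time algorithm can do either of the following:*

*(a) always output a strategy with loss at most $(1-\epsilon)L_k$;*

*(b) distinguish $V_k\ge v+(1-\epsilon)L_k$ from $V_k\le v+\epsilon L_k$.*

*Both statements remain true if the defender may also use any subset of a listed schedule.*

We reduce from bipartite 2-CSP. An instance is a bipartite multigraph with a set of allowed label pairs for each edge. Its *value* is the largest fraction of edges satisfied by a labeling of the vertices.

**Lemma 5.** *Assume ETH, and fix $\delta>0$ and $s_0$. Consider instances with $s\ge s_0$ edges, even degrees and label set $\mathbb F_2^s$. No algorithm running in time $2^{O(s)}$ distinguishes those of value 1 from those of value less than $\delta$.*

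*Proof.* Guruswami et al. (2024, Theorem 1.2) prove the following under ETH. There is an $\epsilon_0>0$ such that, for no computable $f$, can an algorithm distinguish satisfiable 2-CSP instances on $r$ variables from those of value below $1-\epsilon_0$ in time $f(r)$ times a polynomial in the input size. By merging parallel constraints and rounding their multiplicities, we may assume, with a smaller $\epsilon_0$, that the number of constraints is bounded by a function of $r$.

Pass to the constraint–variable game, which is a bipartite projection game. Parallel repetition reduces the value of such games at a rate independent of the alphabet (Rao 2011), so constantly many repetitions give soundness below $\delta$.

Let $E$ and $\Sigma$ be the resulting edge and label sets. Replace each edge by the same even number of copies, as few as possible subject to $s\ge\max\{s_0,\log_2|\Sigma|\}$. Embed $\Sigma$ in $\mathbb F_2^s$. The value is unchanged, and $s\le s_0+\log_2|\Sigma|+2|E|$. Time $2^{O(s)}$ is therefore $2^{O(|E|)}|\Sigma|^{O(1)}$, which is excluded. □

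**The game.** Set
$$\theta=\eta^6/4,\qquad\delta=\eta\theta^2/32.$$
Take an instance as in Lemma 5, with $s_0$ sufficiently large in terms of $\eta$. Let $\ell=s/\eta^2$ and $M=2^\ell$. An *answer* is a triple $j=(e,a,b)$ such that edge $e$ allows left label $a$ and right label $b$. Let $J$ be the set of answers, which we may assume is nonempty. We need two auxiliary objects.

*A code.* Let $N$ be the power of two with $2\ell/\eta^2\le N<4\ell/\eta^2$. Greedily choose a set $\mathcal C\subseteq\{\pm1\}^N$ of $M$ words with $|\langle c,c'\rangle|\le\eta N$ for all distinct $c,c'$. By Hoeffding's inequality, each chosen word excludes at most a $2e^{-\ell}<1/M$ fraction of all words, so the process succeeds.

*A hash family.* Embed $J$ in the field with $2^{3s}$ elements. For a field element $\alpha$, let $\phi_\alpha(j)\in[N]$ be given by the first $\log_2N$ bits of $\alpha j$. For uniform $\alpha$, two distinct answers collide with probability $1/N$.

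Let $\Omega=J\times\{\pm1\}\times\mathbb F_2^\ell$, with points written $(j,\sigma,\omega)$. Each target $t$ is specified by a function $f_t:\Omega\to\{\pm1\}$, as listed in Table 1. Each point of $\Omega$ gives a schedule, which covers the targets with $f_t=1$ at that point.

| Targets | Indexed by | $f_t$ | Payoff |
|---|---|---|---|
| Baits | $y\in\mathbb F_2^\ell$ | $\sigma\chi_y(\omega)$ | $P+(1-\eta)f_t$ |
| Spoilers | $\alpha$, $c\in\mathcal C$, a sign | $\pm\sigma\,c(\phi_\alpha(j))$ | $f_t$ |
| Edge guards | $z$ summing to 0 | $z(e)$ | $f_t$ |
| Left guards | $y\in\mathbb F_2^s$, $z$ summing to 0 at each left vertex | $z(e)\chi_y(a)$ | $f_t$ |
| Right guards | $y\in\mathbb F_2^s$, $z$ summing to 0 at each right vertex | $z(e)\chi_y(b)$ | $f_t$ |

*Table 1: The targets in Theorem 1. Here $j=(e,a,b)$, and $z$ assigns a sign to every edge.*

The schedules determine $d$, and hence $k=\kappa(d)$ and $L$. We then let $P$ be a bait value. The whole construction takes time $2^{O(s)}$.

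A schedule with $\sigma=1$ and $\omega=0$ covers every bait, and there are at most $2^{4s}M$ targets. So $M\le d$ and $\ln(10d)\le(1+5\eta^2)\ln M$, which implies
$$(1-\eta)L\le\sqrt{2\ln M/k}\le L.\tag{2}$$
Choose $C$ large enough that Lemma 3 applies with $\zeta=2\eta$ and $\zeta=5\eta$, and that $L\le\sqrt{2/C}\le\eta\theta/28$. In particular $P\le\eta$, so all payoffs lie in $[-1,1]$.

The next three lemmas analyze the game. A satisfying labeling lets the defender use only $s$ answers, which makes most spoilers copies of each other. If she spreads her probability over many answers, the spoilers become as noisy as the baits and cancel the gain. Finally, the guards ensure that using few answers requires a good labeling.

**Lemma 6.** *If the instance has value 1, then $v=0$ and $V_k\ge(1-\epsilon/2)L$.*

*Proof.* Fix a satisfying labeling. Let $S$ choose $e$, $\sigma$ and $\omega$ uniformly and independently, and let $(a,b)$ be the labels of the endpoints of $e$. Every bait has utility $P$. Spoilers have utility 0 because $\sigma$ is uniform, and guards have utility 0 by the conditions on $z$. Spoilers come in opposite pairs, so $v\le0$, and hence $v=0$.

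Distinct baits satisfy $\mathrm{Var}(X_t-X_{t'})=2(1-\eta)^2\ge2(1-2\eta)$. By Lemma 3 and (2), their expected maximum error is at least $(1-3\eta)L\ge(1-\gamma)L$.

On the support of $S$, every other payoff has the form $g(e)$ or $\sigma g(e)$, where $g$ takes values in $\{\pm1\}$. There are at most $2^{s+1}$ such functions, and $\ln(2^{s+1}+1)\le2\eta^2\ln M$. Lemma 1(b) bounds their expected maximum positive error by $\sqrt2\,\eta L\le\gamma^2L$. Now apply Lemma 4. □

For a distribution $S$ on $\Omega$, let $w$ be its marginal on $J$. An answer $j$ is *heavy* if $w(j)\ge\theta/s$. Call $S$ *convincing* if $U(S,t)\ge-L$ for every $t$ and the heavy answers have total probability greater than $\eta$.

**Lemma 7.** *If $S$ is not convincing, then $W_k(S)\le-(1-6\eta)L$.*

*Proof.* If some target has utility below $-L$, then $W_k(S)<-L$. So suppose that all utilities are at least $-L$ and that the heavy answers have probability at most $\eta$.

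Let $w'$ be the restriction of $w$ to the other answers, and let $|w'|\ge1-\eta$ be its mass. As in the leftover hash lemma (Impagliazzo, Levin, and Luby 1989), the collision probability gives
$$\mathbb E_\alpha\sum_{i=1}^N\Big(w'(\phi_\alpha^{-1}(i))-\frac{|w'|}{N}\Big)^2\le\sum_jw'(j)^2\le\frac\theta s.$$
Fix an $\alpha$ for which the sum is at most $\theta/s$. By Cauchy–Schwarz, the corresponding sum of absolute values is at most $\sqrt{N\theta/s}\le\eta$. After restoring the heavy answers, the law of $\phi_\alpha(j)$ under $w$ is within $\ell_1$-distance $3\eta$ of uniform.

For this $\alpha$ and each $c\in\mathcal C$, choose a sign for which the spoiler has utility in $[-L,0]$. Let $B$ be the set of these $M$ spoilers. Since $\sigma^2=1$, distinct $t,t'\in B$ satisfy
$$|\mathbb Ef_tf_{t'}|=\big|\mathbb E\,c(\phi_\alpha(j))\,c'(\phi_\alpha(j))\big|\le\eta+3\eta.$$
Therefore $\mathrm{Var}(X_t-X_{t'})\ge2-8\eta-L^2\ge2(1-5\eta)$. Lemma 3 and (2) give
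$$W_k(S)\le-\mathbb E\max_{t\in B}\mathrm{err}_t\le-(1-6\eta)L.\qquad\square$$

**Lemma 8.** *If a convincing distribution exists, then the instance has value at least $\delta$.*

*Proof.* We use the following fact. For reals $x_1,\dots,x_{2r}$ with mean $\bar x$, there are signs $z_i$ summing to zero such that
$$\sum_iz_ix_i\ge\frac12\sum_i|x_i-\bar x|.\tag{3}$$
Indeed, give the larger half positive signs. The left side is then $\sum_i|x_i-x_*|$ for a median $x_*$. This is at least $2r|\bar x-x_*|$, and (3) follows from the triangle inequality.

Each family of guards is closed under negation, so every guard has utility at most $L$. Let $w(e)$ be the probability of edge $e$. The edge guards and (3) give
$$\sum_e|w(e)-1/s|\le2L.\tag{4}$$

Define $w_e(a)=\sum_bw(e,a,b)$. For a left vertex $x$, let $w_x$ be the average of the functions $w_e$ over the edges at $x$. Let $x(e)$ be the left endpoint of $e$, and write $\hat g(y)=\sum_ag(a)\chi_y(a)$.

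The left guard $(y,z)$ has utility $\sum_ez(e)\hat w_e(y)$. Applying (3) at each left vertex shows that $\sum_e|\hat w_e(y)-\hat w_{x(e)}(y)|\le2L$ for every $y$. Fourier inversion gives $\|g\|_\infty\le\mathbb E_y|\hat g(y)|$, so
$$\sum_e\|w_e-w_{x(e)}\|_\infty\le2L.\tag{5}$$
Averaging (4) at each vertex shows that the masses $|w_x|$ satisfy
$$\sum_e\big||w_{x(e)}|-1/s\big|\le2L.\tag{6}$$
The same definitions and bounds apply on the right.

Call $e$ *bad* if, on either side, $\|w_e-w_{x(e)}\|_\infty>\theta/(2s)$ or $|w_{x(e)}|>2/s$. By (5) and (6), at most $2(4Ls/\theta+2Ls)\le12Ls/\theta$ edges are bad. The edges that carry a heavy answer have total probability above $\eta$, so by (4) there are at least $(\eta-2L)s$ of them. Hence at least $(\eta-14L/\theta)s\ge\eta s/2$ edges carry a heavy answer and are not bad.

Give each vertex $x$ the list $\{a:w_x(a)\ge\theta/(2s)\}$. Label the vertices independently and uniformly from their lists, and arbitrarily if a list is empty. Suppose that $(e,a,b)$ is heavy and $e$ is not bad. Then $a$ and $b$ belong to the lists of the endpoints, and both lists have size at most $4/\theta$. So $e$ is satisfied with probability at least $\theta^2/16$. The expected fraction of satisfied edges is at least $\eta\theta^2/32=\delta$. □

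*Proof of Theorem 1.* Given a strategy $S$, replace each set that it plays by a point of $\Omega$ whose schedule contains that set. Call the resulting distribution $S^+$. Additional coverage never lowers a payoff, so (1) gives
$$U_k(S)\le W_k(S^+)+L.$$
This holds whether or not subsets of schedules are allowed. By Lemma 7, if $U_k(S)>6\eta L$, then $S^+$ is convincing.

For (a), run the supposed algorithm to obtain $S$, and accept if $S^+$ is convincing. If the instance has value 1, Lemma 6 gives $U_k(S)\ge\epsilon L/2>6\eta L$, so we accept. If its value is below $\delta$, Lemma 8 shows that we reject. In the first case (1) gives $\min_tU(S^+,t)\ge-(1-\epsilon/2)L$, so a rational lower approximation to $L$ suffices for the test. The procedure takes time $2^{O(s)}$, contradicting Lemma 5.

For (b), compute $v$ by linear programming and reject if $v\ne0$. Among the remaining instances, those of value 1 have $V_k\ge(1-\epsilon)L$, and those of value below $\delta$ have $V_k\le6\eta L\le\epsilon L$. A distinguisher would again contradict Lemma 5. □

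When the attacker has polynomially many observations, a weaker assumption suffices.

**Theorem 2.** *Assume P $\neq$ NP. Let $\epsilon\in(0,1/2)$ and $\rho>0$, and let $\kappa$ be efficient with $\kappa(d)\ge d^\rho$. No polynomial-time algorithm has loss at most $(1-\epsilon)L_k$ on all explicit zero-sum games with $k=\kappa(d)$.*

*Proof.* It is NP-hard to approximate the maximum independent set of an $h$-vertex graph within a factor $h^{1-\eta}$ (Zuckerman 2007). Take a graph on $[h]$, with $h$ sufficiently large, and let $r=\lceil3/\rho\rceil$. Assign distinct nonzero vectors $y_\tau\in\mathbb F_2^\ell$ to the tuples $\tau\in[h]^r$, with $\ell$ as small as possible.

The game has a *bait* and a *twin* for each tuple, a *guard* for each edge, and one *safe* target. There are three kinds of schedules:

- For each vertex $i$, schedule $D_i$ covers the guards of the edges at $i$ and the baits of the tuples containing $i$.
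- For each $\omega\in\mathbb F_2^\ell$, schedule $D'_\omega$ covers the bait and the twin of every $\tau$ with $\chi_{y_\tau}(\omega)=1$.
- One schedule covers only the safe target.

Thus $d=2h^r$, $k\ge h^3$ and $L=o(1/h)$. Let $P$ be a bait value and $p_*=(1-\eta)/2$. Table 2 gives the utilities, all of which lie in $[-1,1]$.

| Target | Utility at coverage probability $p$ |
|---|---|
| Bait | $P+2(1-2\eta)(p-p_*)$ |
| Twin | $\eta(p-p_*)$ |
| Guard | $\eta(p-\eta/h)$ |
| Safe | $0$ |

*Table 2: The defender's utilities in Theorem 2.*

Suppose that $I$ is an independent set with $|I|\ge h^{1-\eta}$. Play $D_i$ with probability $\eta/h$ for each $i\notin I$, a uniformly random $D'_\omega$ with probability $1-\eta$, and the last schedule otherwise. All utilities are nonnegative. The baits in $I^r$ have utility $P$, and the other baits have more. Two distinct baits in $I^r$ satisfy
$$\mathrm{Var}(X_t-X_{t'})=2(1-2\eta)^2(1-\eta)\ge2(1-5\eta).$$
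By Lemma 3, their expected maximum error is at least $(1-6\eta)L\ge(1-\gamma)L$. The targets other than baits have stakes at most $\eta$, so Lemma 1(a) verifies the last hypothesis of Lemma 4. Hence $V_k\ge(1-\epsilon/2)L$, and the supposed algorithm returns a strategy $S$ with $U_k(S)\ge\epsilon L/2$.

We now extract an independent set from $S$. By (1), every target has utility at least $-L$. Let $x_i$ be the probability of $D_i$, and let $I'=\{i:x_i<\eta/(3h)\}$. The guard of an edge $\{i,i'\}$ forces
$$x_i+x_{i'}\ge\eta/h-L/\eta>2\eta/(3h),$$
so $I'$ is independent.

The coverage of bait $\tau$ equals the coverage of its twin plus the sum of $x_i$ over the distinct vertices of $\tau$. For $\tau\notin(I')^r$ this is at least $p_*-L/\eta+\eta/(3h)$, so the bait has utility at least $\eta/(4h)$.

The safe target ensures that $U(\hat S,\hat t)\le0$, and hence $U(S,\hat t)\le\mathrm{err}_{\hat t}$. By Hoeffding's inequality, a bait outside $(I')^r$ is attacked with probability at most
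$$h^re^{-k\eta^2/(32h^2)}\le k^{r/3}e^{-\eta^2k^{1/3}/32}\le\eta L.$$
Apply Lemma 1(a) to the targets other than baits, and Lemma 1(b) to the baits in $(I')^r$. This gives
$$\epsilon L/2\le U_k(S)\le2\eta L+\sqrt{2\ln(|I'|^r+1)/k}.$$
It follows that $|I'|^r+1\ge h^{r\epsilon^2/16}$, and so $|I'|\ge h^\eta$.

On an arbitrary graph, output $I'$ if it is nonempty and independent, and a single vertex otherwise. This is an $h^{1-\eta}$-approximation. □

### Lower Bound for Uncertain Defenders

We now remove all limits on computation, but tell the defender only a range for $k$. We also let her use a *lottery*: she secretly draws a mixed strategy once, and follows it during both the surveillance and the attack. The loss of a lottery is $V_k-\mathbb E_SU_k(S)$.

**Theorem 3.** *Let $\epsilon\in(0,1/2)$, $R>1$ and $c_R=1/(1+\frac12\ln R)$. There is a constant $C$ such that, whenever $md\ge C$, some zero-sum game with $m$ resources and max-coverage $d$ has the following properties for every integer $K\ge C\ln(10md)$.*

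*(a) Every lottery has loss at least $(1-c_R-\epsilon)L_k$ for some integer $k\in[K,RK]$.*

*(b) Some lottery has loss at most $(1-c_R+\epsilon)L_k$ for every integer $k\in[K,RK]$.*

The key is that a fixed strategy has a single budget of gains to divide among all values of $k$.

**Lemma 9.** *In any zero-sum game with $n\ge2$ targets, let $k_0=0$ and let $\ln n\le k_1<\dots<k_q$ be integers. Every strategy $S$ satisfies*
$$\sum_{i=1}^q\big(\sqrt{k_i}-\sqrt{k_{i-1}}\big)\big(U_{k_i}(S)-v\big)\le\sqrt{2\ln n}+2q\xi,$$
*where $\xi=C_0\sqrt{\ln n}\,(\ln n/k_1)^{1/6}$.*

*Proof.* Let $\Delta_t=U(S,t)-\min_{t'}U(S,t')$. With $Z$ as in Lemma 2, define $g(\lambda)=\mathbb E\max_t(Z_t-\lambda\Delta_t)$. Each $Z_t$ has variance at most 1, so $g(0)\le\sqrt{2\ln n}$. Some $\Delta_t$ is zero, so $g\ge0$.

Put $\lambda_i=\sqrt{k_i}$. With $k_i$ observations, $\hat t$ maximizes $\lambda_i\mathrm{err}_t-\lambda_i\Delta_t$. Therefore
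$$(\lambda_i-\lambda_{i-1})\Delta_{\hat t}\le\max_t(\lambda_i\mathrm{err}_t-\lambda_{i-1}\Delta_t)-\max_t(\lambda_i\mathrm{err}_t-\lambda_i\Delta_t).$$
By Lemma 2, the right side has expectation at most $g(\lambda_{i-1})-g(\lambda_i)+2\xi$. Also $U_{k_i}(S)-v\le\mathbb E\Delta_{\hat t}$. Summing over $i$ proves the lemma. □

*Proof of Theorem 3.* The game has $md$ baits with $u^c=1$ and $u^u=-1$, and one safe target with $u^c=u^u=0$. Each resource may cover any set of at most $d$ targets. Then $v=0$.

Let $S_P$ cover the baits independently, each with probability $(1+P)/2$. Every bait has utility $P$, and distinct baits satisfy $\mathrm{Var}(X_t-X_{t'})=2(1-P^2)$. For large $C$ and all $k\ge K$, Lemmas 3 and 4 give
$$U_k(S_P)\ge(1-2\gamma)P\quad\text{whenever }0<P\le(1-3\gamma)L_k.\tag{7}$$
In particular, $V_k\ge(1-\epsilon/2)L_k$.

For (a), let $k_i=\lfloor KR^{(i-1)/(q-1)}\rfloor$ for $1\le i\le q$. These are distinct for large $K$. Put $k_0=0$ and $a_i=1-\sqrt{k_{i-1}/k_i}$. Average Lemma 9 over the lottery and divide by $\sqrt{2\ln(10md)}$ to get
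$$\sum_{i=1}^qa_i\,\frac{\mathbb E_SU_{k_i}(S)}{L_{k_i}}\le1+2qC_0C^{-1/6}.$$
As $K\to\infty$, the sum $\sum_ia_i$ tends to $1+(q-1)(1-R^{-1/(2q-2)})$, which tends to $1/c_R$ as $q\to\infty$. Choose $q$ large and then $C$ large. Some $i$ then satisfies $\mathbb E_SU_{k_i}(S)\le(c_R+\epsilon/2)L_{k_i}$, which proves (a).

For (b), we use the optimal random price from the pricing problem cited above. Draw $x\in[1,\sqrt R]$ with an atom of mass $c_R$ at 1 and density $c_R/x$ elsewhere. Play $S_P$ with $P=(1-3\gamma)xL_K/\sqrt R$.

Given $k\in[K,RK]$, let $y=\sqrt R\,L_k/L_K\in[1,\sqrt R]$. The defender's utility is always nonnegative, and (7) applies when $x\le y$. Since $\mathbb E[x\mathbf 1_{x\le y}]=c_Ry$, the lottery earns at least $(1-5\gamma)c_RL_k$. Finally, $V_k\le L_k$ by (1). □

## An (Unlikely) Extension

Taking $\kappa(d)=\Theta(\ln(10d))$ in Theorem 1 makes $L_k$ bounded below by a positive constant. So under ETH, explicit games have no additive polynomial-time approximation scheme. One might hope to prove NP-hardness here too. The next result, based on the sampling method of Althöfer (1994) and Lipton, Markakis, and Mehta (2003), shows that this would put NP in quasi-polynomial time.

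**Theorem 4.** *In an explicit zero-sum game with $D$ schedules, a strategy with loss at most $\alpha\in(0,1]$ can be found in time $D^{O(k^2/\alpha)}$ times a polynomial in the input size and $k/\alpha$.*

*Proof.* Draw $r=\lceil k(k+1)/\alpha\rceil$ schedules independently from a strategy attaining $V_k$, and let $S'$ be uniform on this list. The $k$ observations of $S'$ and the deployment at the time of the attack select $k+1$ positions in the list.

These positions are distinct except with probability at most $k(k+1)/(2r)\le\alpha/2$. Conditioned on their being distinct, the selected schedules are independent draws from the optimal strategy. Payoffs lie in $[-1,1]$, so $\mathbb EU_k(S')\ge V_k-\alpha$.

It therefore suffices to try all $D^r$ lists, evaluating each by enumerating the $D^k$ observation sequences. □

If $L_k\le\alpha$, the lazy strategy already has loss at most $\alpha$. Otherwise $k<2\ln(10d)/\alpha^2$, and the exponent above is $O(\ln^2(10d)/\alpha^5)$. This gives an additive quasi-polynomial approximation scheme for all $k$. For polylogarithmic $k$, loss $\epsilon L_k$ is also achievable in quasi-polynomial time.

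## Discussion

The lazy defender needs no estimate of $k$, and in explicit games she needs only a linear program. Our results show that improving her worst-case guarantee by a constant factor requires knowing $k$ up to a bounded factor and, under ETH, superpolynomial time.

These are worst-case statements. They require large $md$, and we have not optimized the constants. They do not preclude useful gains in structured games, such as those with many resources and singleton schedules. We also leave open whether the NP-hardness of Theorem 2 survives when subsets of schedules are allowed, as the hardness of Theorem 1 does.
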